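\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}
\title{Pivotal Delay behind the Veil of Ignorance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of \citet{ginzburg2024}, a project passes only if two factions both consent to it before a Poisson signal reveals which of them it benefits. I give a short proof of his equilibrium characterisation and of his three main results, under his assumptions. These include the finding that, over a range of costs at which approval is possible but not immediate, costlier projects pass more often. The proof rests on one observation: a brief delay matters only if the opportunity to agree disappears during it, so it should be evaluated at the belief conditional on that event. This belief is common to both factions and to a utilitarian planner, and it determines who gains from waiting.
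\end{abstract}

\section{Introduction}

An agreement that is possible today may become impossible once the parties learn who would gain from it. Take two neighbouring ports that can split the bill for dredging a shared channel. A deeper channel would attract a shipping line to one of them. Until the line names its port, both may be willing to pay. Afterwards, the port that was passed over will refuse.

Suppose one port is thinking of signing tomorrow rather than today, knowing that the other will sign on either day. If nothing happens overnight, the channel is dredged in both cases, and a patient port is indifferent. The choice matters only if the announcement comes tonight. The port should therefore ask whether it would want the channel \emph{given that the announcement is about to come}. It should wait if the answer is no.

This paper uses that question to solve the model of \citet{ginzburg2024}. Two factions, $A$ and $B$, each hold a veto and vote as if pivotal. News that $A$ is the winner arrives faster than news that $B$ is. Hence silence makes $A$ pessimistic, whereas imminent news is a bad sign for $B$. Faction $A$ stops consenting when the project is no longer worthwhile for it conditional on silence. Faction $B$ stops wanting to wait when the project becomes worthwhile for it conditional on the opportunity being about to disappear. If agreement is possible at all, it comes at the earlier of these two dates, provided no news has arrived.

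Ginzburg's three results concern the case in which approval is possible but not immediate, and each now takes a few lines. First, a higher cost brings $A$'s date forward and pushes $B$'s date back. The chance of approval thus falls with the cost while $B$'s date is the earlier one, and rises once $A$'s is. Second, a prior more favourable to $A$ only adds a spell of waiting at the start of the game, which scales down the chance of approval and both payoffs. Third, nobody gains from postponing the equilibrium date, and whether a planner wants to advance it depends on the sign of one number.

The original proofs are elementary, but they require a separate calculation for each question. They bound $A$'s payoff from deviating, solve a constrained maximisation problem for $B$, compute the approval probability and both payoffs in closed form, and divide the planner's problem into four cases. Here one identity, obtained by conditioning, gives the incentives of $A$, of $B$ and of the planner. The closed forms for the probability and the payoffs are not needed, and neither are the four cases. No result of the original paper is assumed.

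\subsection{Related literature}

The model, and the results in Lemma \ref{lem:eq}, Propositions \ref{pr:cost}--\ref{pr:rule} and Corollary \ref{cor}, are due to \citet{ginzburg2024}, whose proofs are the only ones I know. So is the intuition that $B$ picks the date subject to $A$'s consent, and that a shorter wait leaves less room for news. Applied to $B$ or to the planner, my Lemma \ref{lem:delay} is equivalent to derivatives that he computes. What I add is the reading of these derivatives as myopic payoffs at one common belief, and the proof that this permits. By-products are a formula for the welfare threshold, a treatment of its boundary cases, and an extension to some non-Poisson news.

His paper builds on work about uncertainty over winners and losers \citep{fernandez1991,ginzburg2019} and about learning in committees \citep{strulovici2010,chan2018}. \citet{zhou2023} simplifies collective stopping games in a different way, by concavification, in a setting with sampling costs.

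The ingredients of my argument are standard. Conditioning on the event in which one's choice matters is the central idea of strategic voting \citep{austen1996,feddersen1996}; here that event concerns the timing of news instead of other members' votes. Treating discounting as random termination goes back at least to \citet{shapley1953}. Solving a stopping problem by signing the gain from a brief delay is the look-ahead method of \citet{chow1961} and \citet{ross1971}.

\section{Model}

I restate the model of \citet{ginzburg2024}. At each date $t\geq0$, factions $A$ and $B$ vote on a project, and the game ends with approval as soon as both are in favour. Approval costs each faction $c\in(0,1)$. It pays $1$ to $A$ if the project's type $\theta$ is $a$, and $1$ to $B$ if it is $b$. Without approval both get zero. The discount rate is $r\geq0$. When type $a$ has probability $p$, immediate approval is thus worth
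\[
u_A(p)=p-c\qquad\text{and}\qquad u_B(p)=1-c-p
\]
in current terms.

The common prior of type $a$ is $p_0\in(0,1)$. A public signal reveals type $\theta$ at Poisson rate $\lambda_\theta$, where $\lambda_a>\lambda_b\geq0$. In the absence of a signal, the belief $p_t$ obeys
\begin{equation}
\frac{p_t}{1-p_t}=\frac{p_0}{1-p_0}\,e^{-(\lambda_a-\lambda_b)t},\label{eq:p}
\end{equation}
so it falls continuously and strictly towards zero.

A strategy of faction $i$ is the set $S_i\subseteq[0,1]$ of beliefs at which it votes in favour. Factions vote as if pivotal. That is, $(S_A,S_B)$ is an \emph{equilibrium} if $p\in S_i$ holds exactly when $u_i(p)$ is at least the value to $i$ of every delay. A delay consists of voting against for a length of time $T\in(0,\infty]$ and then, if there has been no signal, in favour, while the other faction follows its strategy.

An infinite delay is worth zero, so approval requires both $u_A$ and $u_B$ to be nonnegative: the belief must lie in $[c,1-c]$. This rules out approval after a signal. It also rules out approval altogether if $c>\frac12$ or $c>p_0$. Like Ginzburg, I therefore assume throughout that
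\[
c\leq\min\{p_0,\tfrac12\}.
\]

\section{Results}

\subsection{Equilibrium}

Represent discounting by an independent, fictitious clock that rings at rate $r$ and cancels the project; if $r=0$ it never rings. Let $\sigma$ be the first time at which the clock rings or the signal arrives. This is when the opportunity to agree disappears. Given $\theta$, it has hazard rate $\lambda_\theta+r$. Its unconditional density $f$ is positive at all finite dates.

The probability of type $a$ given $\sigma>t$ is $p_t$. By Bayes' rule, its probability given $\sigma=t$ is
\begin{equation}
q_t:=\frac{(\lambda_a+r)p_t}{(\lambda_a+r)p_t+(\lambda_b+r)(1-p_t)}>p_t.\label{eq:q}
\end{equation}
I call $q_t$ the \emph{pivotal belief}. It is continuous and strictly decreasing, except when $\lambda_b=r=0$, in which case it always equals one.

Let $t_A$ be the first date with $p_t\leq c$, let $t_B$ be the first date with $q_t\leq1-c$ (infinite if there is none), and let
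\[
t^*:=\min\{t_A,t_B\}.
\]
At $t^*$ we have either $p_{t^*}=c$ or $c<p_{t^*}<q_{t^*}\leq1-c$. Hence
\begin{equation}
c\leq p_{t^*}\leq1-c,\quad\text{and }p_{t^*}<1-c\text{ if }c<\tfrac12.\label{eq:ok}
\end{equation}

If the project is to be approved at $t$ unless a signal comes first, faction $i$ expects
\begin{equation}
W_i(t):=\Pr(\sigma>t)\,u_i(p_t).\label{eq:W}
\end{equation}
So the sign of this payoff is determined by $p_t$. The key step is that its direction of change is determined in the same way by $q_t$:

\begin{lem}\label{lem:delay}
For each faction $i$ and all dates $s<t$,
\begin{equation}
W_i(s)-W_i(t)=\int_s^t u_i(q_x)f(x)\,dx.\label{eq:key}
\end{equation}
Consequently, on $[0,t_A]$ the payoff $W_A$ is strictly decreasing, while $W_B$ is strictly increasing up to $t^*$ and strictly decreasing after it.
\end{lem}

In words, waiting forfeits exactly those projects for which the opportunity disappears in the meantime. Faction $A$ never wants to forfeit them while it still supports the project. Faction $B$ does until $t_B$, but cannot hold out beyond $t_A$. This gives the equilibrium. To express it in terms of beliefs, define
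\[
\hat p:=\frac{(\lambda_b+r)(1-c)}{(\lambda_b+r)(1-c)+(\lambda_a+r)c},\qquad
\bar c:=\frac{\sqrt{\lambda_b+r}}{\sqrt{\lambda_a+r}+\sqrt{\lambda_b+r}}<\frac12,
\]
and $p^*:=\max\{c,\hat p\}$.

\begin{lem}\label{lem:eq}
There is a unique equilibrium. In it, $S_A=[c,1]$, and the project is approved at $t^*$ unless a signal comes first. The date $t^*$ is the first at which $p_t\leq p^*$. Moreover, $\hat p-c$ has the sign of $\bar c-c$, so $p^*=\hat p$ for $c\leq\bar c$ and $p^*=c$ for $c\geq\bar c$.
\end{lem}

Thus approval is immediate when $p_0\leq p^*$. Otherwise it takes place at belief $p^*$, and (\ref{eq:p}) gives $t^*=\frac{1}{\lambda_a-\lambda_b}\ln\frac{p_0(1-p^*)}{(1-p_0)p^*}$.

\subsection{Cost and the chance of approval}

How does the cost affect the outcome? It has no effect on the paths $p_t$ and $q_t$, and only moves their targets. A higher $c$ means that $p_t$ has less far to fall to reach $c$, and that $q_t$ has further to fall to reach $1-c$. The headline result follows:

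\begin{prop}\label{pr:cost}
At costs for which $p_0\leq p^*$, the project is approved with probability one. Over costs for which $p_0>p^*$, the probability of approval is strictly decreasing in $c$ for $c\leq\bar c$ and strictly increasing in $c$ for $c\geq\bar c$.
\end{prop}

As an illustration, take the parameters of Ginzburg's Figure 1: $r=1$, $\lambda_a=35$, $\lambda_b=3$ and $p_0=0.6$. The odds of $q_t$ are nine times those of $p_t$. Hence $q_0=\frac{27}{29}$, and $B$ has no wish to wait if $c\leq\frac2{29}$. Also, $q_t=\frac34$ when $p_t=\frac14$, so the two targets are reached together if $c=\frac14$. These are the two kinks in that figure.

When the pivotal belief always equals one, $B$ waits as long as $A$ allows, and only the increasing branch remains:

\begin{cor}\label{cor}
If $\lambda_b=r=0$, the probability of approval is strictly increasing in $c$ on the whole of $(0,\min\{p_0,\frac12\}]$.
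\end{cor}

\subsection{The prior, the chance of approval, and payoffs}

The threshold $p^*$ does not depend on the prior. A committee that starts further above it must survive an extra spell of waiting just to reach the position of one that starts closer. Nobody benefits from this:

\begin{prop}\label{pr:prior}
Over priors $p_0>p^*$, the probability of approval is strictly decreasing in $p_0$. So is $A$'s expected payoff if $c<\bar c$, and so is $B$'s if $c<\frac12$. In the remaining cases the respective payoff is zero for all such priors.\footnote{Proposition 2 of \citet{ginzburg2024} has ``increasing'' for the two payoffs. This is a misprint: his discussion and his proof both give the direction stated here.}
\end{prop}

\subsection{Excessive learning and the value of a deadline}

A \emph{decision rule} permits approval only in a closed interval $I$ of dates, and the equilibrium condition is imposed at those dates. A deadline is $I=[0,T]$, and a minimum waiting time is $I=[T,\infty)$. Welfare puts weight $\alpha\in[0,1]$ on $A$'s payoff and $1-\alpha$ on $B$'s.

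Since (\ref{eq:key}) is linear in payoffs, the planner also judges delay at the pivotal belief. She wants to advance approval if the project is socially valuable at $q_{t^*}$, which is the case when $A$ carries enough weight:

\begin{prop}\label{pr:rule}
A minimum waiting time never benefits either faction, and some deadline $T\leq t^*$ is optimal among all decision rules. If $p_0\leq p^*$ or $c=\frac12$, imposing no rule is also optimal. Otherwise, let
\[
\bar\alpha:=\frac12-\frac{\frac12-c}{2q_{t^*}-1}.
\]
Then imposing no rule is optimal if $\alpha\leq\bar\alpha$, and the optimal deadline is strictly better than no rule if $\alpha>\bar\alpha$. The threshold is zero if $c\leq\bar c$. If $c>\bar c$, it lies in $(0,c)$ when $\lambda_b+r>0$ and equals $c$ when $\lambda_b=r=0$.
\end{prop}

This contains Ginzburg's Proposition 3, and also says exactly when a deadline is a strict improvement.\footnote{When $c=\frac12$, or when $\lambda_b=r=0$ and $\alpha\leq c$, no deadline is a strict improvement. At these parameters his statement holds with the non-binding deadline $T=t^*$ counted as optimal, and with any threshold in $(0,c)$.}

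\subsection{Beyond Poisson news}

The argument makes little use of constant arrival rates. Let the signal have continuous hazard rates $\lambda_a(t)>\lambda_b(t)\geq0$, and let votes depend on the date. Define $q_t$ by (\ref{eq:q}) with the current rates. Suppose that $p_t\to0$, and that $q_t$ is either strictly decreasing or always equal to one.

The proof of Lemma \ref{lem:delay} and the first paragraph of the proof of Lemma \ref{lem:eq} then apply unchanged, so approval occurs at $\min\{t_A,t_B\}$ unless a signal comes first. If $G(t)$ is the probability of no signal by $t$, the probability of approval is $\max\{G(t_A),G(t_B)\}$. The first term is strictly increasing in $c$ and the second is weakly decreasing. On $(0,\min\{p_0,\frac12\}]$, the probability of approval therefore weakly falls and then strictly rises with the cost, though either phase may be absent.

\section{Discussion and Conclusions}

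Two beliefs govern this committee. The belief conditional on the opportunity surviving tells a faction whether approval is better than rejection. The belief conditional on the opportunity disappearing tells it whether approval now is better than approval a little later. Ginzburg's results follow from keeping track of both.

The identity (\ref{eq:key}) does not require either belief to be monotone. It does require that news ends all hope of agreement. If signals were inconclusive, or if winners could compensate losers, continuation payoffs would enter the identity, and the argument would have to be extended.

\section*{Appendix}

\paragraph{Proof of Lemma \ref{lem:delay}.}

Let $v_i\in\{1-c,-c\}$ be $i$'s realised gain from the project. Then $W_i(t)=\mathrm E[v_i\mathbf 1_{\sigma>t}]$, so $W_i(s)-W_i(t)=\mathrm E[v_i\mathbf 1_{s<\sigma\leq t}]$. Conditioning on $\sigma$ gives (\ref{eq:key}), since $\mathrm E[v_i\mid\sigma=x]=u_i(q_x)$.

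On $[0,t_A]$ we have $q_x>p_x\geq c$, so $u_A(q_x)>0$. Also, $u_B(q_x)$ is negative before $t_B$ and positive after it. The monotonicity claims follow.\qed

\paragraph{Proof of Lemma \ref{lem:eq}.}

Absent a signal, a delay leads either to approval at a later date or to no approval. Seen from date $s$, approval at $t\geq s$ is worth $W_i(t)/\Pr(\sigma>s)$, so faction $i$ always ranks dates by $W_i$, with zero for no approval. By Lemma \ref{lem:delay} and (\ref{eq:W}), $W_A$ falls to zero on $[0,t_A]$ and is negative afterwards. Hence, whatever $B$ does, $A$ votes in favour exactly on $[0,t_A]$. Faction $B$ can thus obtain any remaining date in that interval, or zero. Its unique best date is $t^*$ by Lemma \ref{lem:delay}, and $W_B(t^*)\geq0$ by (\ref{eq:ok}). So it votes against before $t^*$ and in favour at $t^*$.

The argument for $A$ applies to every prior in $[c,1)$. At belief one delay cannot help $A$, and below $c$ it prefers to block. Hence $A$'s equilibrium condition is equivalent to $S_A=[c,1]$. Given $S_A$, the condition for $B$ defines $S_B$, so exactly one equilibrium exists.

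Finally, by (\ref{eq:q}), $q_t-(1-c)$ has the sign of $p_t-\hat p$. So $t^*$ is the first date with $p_t\leq\max\{c,\hat p\}$. And $\hat p-c$ has the sign of $(\lambda_b+r)(1-c)^2-(\lambda_a+r)c^2$, which is that of $\bar c-c$.\qed

\paragraph{Proof of Proposition \ref{pr:cost}.}

The project passes exactly when no signal arrives by $t^*$. If $p_0\leq p^*$, then $t^*=0$ and this is certain. Otherwise its probability is strictly decreasing in $t^*$, and so strictly increasing in $p^*$. By Lemma \ref{lem:eq}, $p^*=\hat p$ is strictly decreasing in $c$ for $c\leq\bar c$, and $p^*=c$ is strictly increasing for $c\geq\bar c$.\qed

\paragraph{Proof of Corollary \ref{cor}.}

Here $t_B=\infty$, so $t^*=t_A$, which is strictly decreasing in $c$.\qed

\paragraph{Proof of Proposition \ref{pr:prior}.}

Let $p_0'>p_0>p^*$. Starting from $p_0'$, the committee waits for some time $d>0$ until the belief reaches $p_0$, and then plays as it would from $p_0$. Raising the prior to $p_0'$ therefore multiplies the probability of approval by the probability of no signal by $d$, and both payoffs by $\Pr(\sigma>d)$. Both factors lie in $(0,1)$, so positive quantities strictly fall and zero stays zero. The probability of approval is positive, and $i$'s payoff has the sign of $u_i(p^*)$. By Lemma \ref{lem:eq}, $u_A(p^*)$ is positive if $c<\bar c$ and zero otherwise. By (\ref{eq:ok}), $u_B(p^*)$ is positive if $c<\frac12$ and zero otherwise.\qed

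\paragraph{Proof of Proposition \ref{pr:rule}.}

Let $D$ be the set of dates with $p_t\in[c,1-c]$. It is a compact interval that contains $t^*$ and ends at $t_A$. Under a rule $I$, approval can only occur in $D\cap I$. As in Lemma \ref{lem:eq}, $A$ consents throughout this set. If the set is nonempty, $B$ therefore waits for its best date in it, which by Lemma \ref{lem:delay} is the one nearest to $t^*$.

Both $W_A$ and $W_B$ are nonnegative at $t^*$ and decreasing on $[t^*,t_A]$. So neither faction gains from postponing or preventing approval, which is all that a minimum waiting time can do. It remains to maximise the continuous function $W:=\alpha W_A+(1-\alpha)W_B$ on $D\cap[0,t^*]$. Each date in this set is implemented by making it the deadline, so some deadline is optimal. If $p_0\leq p^*$ or $c=\frac12$, the set is $\{t^*\}$, and no rule is needed.

Otherwise $t^*>0$ and $p_{t^*}<1-c$, so the set includes all dates just before $t^*$. Also, $q_x\geq q_{t^*}\geq1-c>\frac12$ for $x\leq t^*$. By (\ref{eq:key}), for $T\leq t^*$,
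\[
W(T)-W(t^*)=\int_T^{t^*}\bigl[\alpha-h(q_x)\bigr](2q_x-1)f(x)\,dx,
\qquad h(q):=\frac12-\frac{\frac12-c}{2q-1}.
\]
The function $h$ increases strictly from $h(1-c)=0$ to $h(1)=c$, and $\bar\alpha=h(q_{t^*})$. If $\alpha\leq\bar\alpha$, the integrand is never positive, so $t^*$ is optimal. If $\alpha>\bar\alpha$, it is positive near $t^*$ by continuity, so a slightly earlier deadline is strictly better. The claims about $\bar\alpha$ follow because $q_{t^*}=1-c$ exactly when $p^*=\hat p$, that is, when $c\leq\bar c$, and $q_{t^*}=1$ exactly when $\lambda_b=r=0$.\qed

\end{document}
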